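# Large Dimensional SVM Performance to All Orders in 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract**

The misclassification probability of hard-margin and soft-margin support vector machines trained on a Gaussian mixture is shown to have a complete asymptotic expansion in integer powers of $1/n$. The limit predicted by Mai and Couillet is its first term. That limit is thus accurate to order $1/n$, and this order cannot be improved in general. The class covariances are arbitrary, and the remainders depend neither on the ratio $p/n$ nor on the covariance norms. The proof combines a change of variables in the optimality conditions with an exact summation over the possible sets of support vectors.

## 1. Introduction

When data are both numerous and large dimensional, the error of many classifiers approaches the solution of a few scalar equations. For the support vector machine (SVM), such equations were obtained by Huang (2017) with the replica method. Mai and Couillet, hereafter (MC), extended them to two classes with distinct spiked covariances by an informal leave-one-out argument.

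Rigorous limits have since been proved for isotropic classes (Kammoun & Alouini, 2021), and for convex classifiers with general class covariances (Loureiro et al., 2021; Akhtiamov et al., 2024). For smooth losses, recent works treat non-Gaussian data (Yaakoubi et al., 2026; Zhang et al., 2026) and Gaussian fluctuations of the estimator (Louart, 2026).

These limits are used at finite $n$, so one wants to know what they leave out. Higher order terms are classical for explicit rules such as the linear discriminant (Okamoto, 1963). Panahi (2026) proposes finite-size corrections for training dynamics, conditionally on an unproved claim. For the large dimensional SVM, we know of no earlier result that determines the error even to within $O(1/n)$. The obstacle is that the solution is implicit and has a kink wherever a point enters or leaves the margin.

This article proves that, for every $J$,
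$$\mathbb P[\text{a new point of class }k\text{ is misclassified}]=Q(\zeta_k)+\frac{E_1}{n}+\dots+\frac{E_{J-1}}{n^{J-1}}+O(n^{-J}).$$
The coefficients are smooth functions, common to all models, of finitely many normalized traces and scalar parameters. The proof gives a finite procedure for computing them; we do not give closed forms. As in (MC) and (Loureiro et al., 2021), the scalar equations are assumed to have a solution. As in the dimension-free theory of ridge regression (Cheng & Montanari, 2024), the constants depend only on a regularity parameter of that solution.

We use the auxiliary problem of Gordon (1988) and Thrampoulidis et al. (2015), in the two-class form of Akhtiamov et al. (2024). It is linked to the SVM by a computation of Kac–Rice type, a method applied to convex learning by Asgari et al. (2025). Panahi (2026) also compares zeros of Gaussian fields rather than optimal values. The final Fourier step follows the theory of Edgeworth series (Bhattacharya & Ranga Rao, 1976). The step that removes the kinks is in Section 2.2.5.

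Section 2 develops the arguments. The results are stated and discussed in Section 3, and Section 4 concludes.

## 2. Technical Aspects

### 2.1. System Model

Class $k\in\{1,2\}$ has $n_k$ independent observations $x_i\sim\mathcal N(\mu_k,C_k)$ in $\mathbb R^p$, with label $y_i=(-1)^k$, and $n=n_1+n_2$. The matrices $C_k$ are positive semidefinite, and $A_k=C_k^{1/2}$. After a translation, $\mu_2=-\mu_1=\mu$. The SVM minimizes
$$\tfrac12\|\beta\|^2+U\sum_i\big(1-y_i(\beta^{\mathsf T}x_i+\beta_0)\big)_+,\tag{1}$$
with $U=\tau/n$ (soft margin) or $U=\infty$ (hard margin). For a minimizer, put
$$\hat\ell_k=\mu^{\mathsf T}\beta+(-1)^k\beta_0,\qquad \hat e_k=\|A_k\beta\|.$$
Its error on class $k$ is $Q(\hat\ell_k/\hat e_k)$, where $Q$ is the Gaussian tail function.

Consider eleven scalars $\vartheta=(s,r_k,t_k,\ell_k,e_k,\kappa_k)_{k=1,2}$, all positive except possibly the $\ell_k$. Let $\psi(x,w)=\max\{0,\min\{x,w\}\}$ and, for $h\sim\mathcal N(0,1)$,
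$$\gamma_k=\frac{\ell_k-1}{e_k},\qquad w_k=\frac{U\kappa_k}{e_k},\qquad S(t)=I+t_1C_1+t_2C_2,\qquad R=S(t)^{-1},$$
$$P_k=Q(\gamma_k)-Q(\gamma_k+w_k),\qquad F_k=\mathbb E\psi(h-\gamma_k,w_k),\qquad G_k=\mathbb E\psi(h-\gamma_k,w_k)^2 .$$
The scalar equations are
$$\begin{gathered}\kappa_k=\operatorname{tr}C_kR,\qquad t_k\kappa_k=n_kP_k,\qquad s=\frac{n_ke_kF_k}{\kappa_k},\qquad r_k^2=\frac{n_ke_k^2G_k}{\kappa_k^2},\\ e_k^2=4s^2\mu^{\mathsf T}RC_kR\mu+\sum_lr_l^2\operatorname{tr}C_kRC_lR,\qquad \ell_1+\ell_2=4s\,\mu^{\mathsf T}R\mu .\end{gathered}\tag{2}$$
Write $N_k=t_k\operatorname{tr}C_kR^2$. A solution $\vartheta^*$ is **$K$-regular** if, for both classes,
$$N_k\ge n/K,\qquad 1/K\le e_k\le K,\qquad|\gamma_k|\le K,\qquad w_k\le K\ \text{ when }U<\infty .$$

At $\vartheta^*$, let $B_k=t_kR^{1/2}C_kR^{1/2}$. Then $\|B_k\|\le1$ and $\operatorname{tr}B_k\le n$. A *word* $\Pi$ is a product of factors $B_1,B_2$. The **invariants of order $q$** are:

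- the numbers $n_k/n$, $e_k$, $\gamma_k$, and $w_k$ when it is finite;
- the numbers $s\,\mu^{\mathsf T}R^{1/2}\Pi R^{1/2}\mu$, for words of length at most $q$;
- the numbers $n^{-1}\operatorname{tr}\Pi$, for nonempty words of length at most $q$.

Throughout Section 2, a $K$-regular solution is fixed, $p\le e^{\sqrt n}$, and $n$ is large. Constants depend only on $K$, and later on the order $J$ and a test function $f$. We write $O(n^{-\infty})$ for a term smaller than every power of $1/n$, and set $\varepsilon=n^{-1/2}$ and $L=\log n$.

Multiplying the data by $\lambda$ and $U$ by $\lambda^{-2}$ divides $s$ by $\lambda^2$. It changes neither $\hat\ell_k,\hat e_k$, nor $K$, nor the invariants. We may therefore take $s^*=1$. Since $N_k\le t_k\kappa_k=n_kP_k$, the quantities $n_k/n,P_k,F_k,G_k$ are of order one. By (2), so are $t_k$, $\sqrt n\,r_k$, $\kappa_k/n$, and $nU$ when it is finite. **All distances and derivatives in $\vartheta$ refer to the coordinates $(s,\sqrt n\,r_k,t_k,\ell_k,e_k,\kappa_k/n)$.**

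### 2.2. Technical Arguments

#### 2.2.1. Optimization Problem

In this subsection and the next, $U<\infty$. The matrix with rows $y_ix_i^{\mathsf T}$ in class $k$ is $\mathbf 1\mu^{\mathsf T}+W_kA_k$, where $W_1,W_2$ are independent standard Gaussian matrices. A subscript $[k]$ selects the entries of class $k$. For $v=(\beta,\beta_0,u)\in\mathbb R^{p+1+n}$, set
$$c_i=\psi(u_i,U),\quad \theta_k=A_k\beta,\quad e_k=\|\theta_k\|,\quad r_k=\|c_{[k]}\|,\quad \ell_k=\mu^{\mathsf T}\beta+(-1)^k\beta_0 .$$
The Karush–Kuhn–Tucker conditions of (1), with dual vector $c$, read $V_W(v)=0$, where
$$V_W(v)=\Big(\beta-(\mathbf 1^{\mathsf T}c)\mu-\sum_kA_kW_k^{\mathsf T}c_{[k]},\ \ -y^{\mathsf T}c,\ \ \big((\ell_k-1)\mathbf 1+W_k\theta_k+u_{[k]}-c_{[k]}\big)_k\Big).$$

Let $g_1,g_2\in\mathbb R^p$ and $h\in\mathbb R^n$ be independent standard Gaussian vectors. Let $\mathcal O$ be the open set where $g_k^{\mathsf T}\theta_k>0$ and $h_{[k]}^{\mathsf T}c_{[k]}>0$ for both classes. On $\mathcal O$, put
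$$t_k=h_{[k]}^{\mathsf T}c_{[k]}/e_k,\qquad \kappa_k=g_k^{\mathsf T}\theta_k/r_k,$$
and define $V_{g,h}$ from $V_W$ by the substitutions
$$W_k^{\mathsf T}c_{[k]}\to r_kg_k-t_k\theta_k,\qquad W_k\theta_k\to\kappa_kc_{[k]}-e_kh_{[k]}.\tag{3}$$

**Lemma 1.** *For fixed $W,g,h$ and almost every $z$, each of the equations $V_W(v)=z$ and $V_{g,h}(v)=z$ has at most one solution.*

*Proof.* Let $V_{g,h}(v)=V_{g,h}(v')$, and write $\Delta$ for differences. Pairing the equality with $(\Delta\beta,\Delta\beta_0,\Delta c)$ gives
$$\|\Delta\beta\|^2+\sum_k(t_k+t_k')(e_ke_k'-\theta_k^{\mathsf T}\theta_k')+\sum_k(\kappa_k+\kappa_k')(r_kr_k'-c_{[k]}^{\mathsf T}c_{[k]}')+\sum_i\Delta c_i\,\Delta(u_i-c_i)=0 .$$
Every summand is nonnegative. Hence $\beta=\beta'$, the vectors $c_{[k]}$ and $c'_{[k]}$ have the same direction, and $\psi(\cdot,U)$ is affine between $u_i$ and $u_i'$. The segment $[v,v']$ therefore lies in $\mathcal O$, and $V_{g,h}$ is affine on it. So the fibers are convex. The same holds for $V_W$, with the two middle sums absent.

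Almost every fiber is countable by the area formula, which states that $\int F|\det V'|\,dv=\int\sum_{V(v)=z}F(v)\,dz$ for locally Lipschitz $V$ and Borel $F\ge0$. A countable convex set has at most one point. ∎

#### 2.2.2. Change of Variables

**Lemma 2.** *Let $M+M^{\mathsf T}\succeq0$, and write, with multi-indices $i,j\in\mathbb N^2$,*
$$D(t,\kappa)=\det\Big(M+\sum_kt_kX_kX_k^{\mathsf T}+\sum_k\kappa_kY_kY_k^{\mathsf T}\Big)=\sum_{i,j}D_{ij}t^i\kappa^j .$$
*Then $D_{ij}\ge0$. For independent standard Gaussian matrices $\tilde W_k$,*
$$\mathbb E\det\Big(M+\sum_k(Y_k\tilde W_kX_k^{\mathsf T}-X_k\tilde W_k^{\mathsf T}Y_k^{\mathsf T})\Big)=\sum_jj!\,D_{jj}.$$

*Proof.* By continuity, assume $M+M^{\mathsf T}\succ0$. Put $Z=[X_1,Y_1,X_2,Y_2]$ and $B=Z^{\mathsf T}M^{-1}Z$. For any square matrix $E$, the Cauchy–Binet formula gives
$$\det(M+ZEZ^{\mathsf T})=\det M\sum_{|I|=|I'|}\det E_{I,I'}\det B_{I',I}.$$
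The principal minors of $B$ are nonnegative because $B+B^{\mathsf T}\succeq0$. Taking $E$ diagonal gives $D_{ij}\ge0$.

Now let $E$ have diagonal blocks $\left(\begin{smallmatrix}0&-\tilde W_k^{\mathsf T}\\ \tilde W_k&0\end{smallmatrix}\right)$. A nonzero minor of one block is, up to sign, a product of two minors of $\tilde W_k$. Distinct minors are orthogonal in $L^2$, as one sees by changing the sign of a row or column. A minor of size $j$ has second moment $j!$. Thus $\mathbb E\det E_{I,I'}$ vanishes unless $I=I'$ selects equally many columns, say $j_k$, from $X_k$ and from $Y_k$. In that case it equals $j_1!j_2!$. ∎

Fix $v$ with $e_k,r_k>0$ and no $u_i\in\{0,U\}$. Put $\hat\theta_k=\theta_k/e_k$, $\hat c_k=c_{[k]}/r_k$ and $\mathcal B=\{i:0<u_i<U\}$. The Jacobian columns of the variables $u_i$, $i\notin\mathcal B$, are coordinate vectors. Both Jacobian determinants therefore reduce to the block indexed by $(\beta,\beta_0,u_{\mathcal B})$. We apply Lemma 2 with the following matrices.

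- $M$ is this block of $V_W'$, with $W_k$ replaced by $\hat c_kg_k^{\mathsf T}-h_{[k]}\hat\theta_k^{\mathsf T}$. It is positive semidefinite plus skew-symmetric.
- $X_k$ is $A_k$ times an orthonormal basis of $\hat\theta_k^\perp$, placed in the rows of $\beta$.
- $Y_k$ is an orthonormal basis of $\hat c_k^\perp$, restricted to the rows in $\mathcal B$.

Differentiating (3) gives $\det V_{g,h}'=D(t,\kappa)$. On $\mathcal O$, define the weight
$$\Lambda(v)=2\pi\prod_k\Big(\frac{\kappa_kr_k}{e_k}+\frac{t_ke_k}{r_k}\Big)\,\frac{\sum_jD_{jj}t^j\kappa^j}{D(t,\kappa)}\ \le\ 2\pi\prod_k(\|g_k\|+\|h_{[k]}\|),\tag{4}$$
with $0/0=0$.

**Lemma 3.** *Let $\mathcal G$ be an event on which $V_{g,h}$ has a zero $\bar v$ with no $\bar u_i\in\{0,U\}$ and with invertible Jacobian. There is a random zero $v_0$ of $V_W$ such that, for every Borel function $|F|\le1$,*
$$\big|\mathbb EF(v_0)-\mathbb E[F(\bar v)\Lambda(\bar v)1_{\mathcal G}]\big|\le4\pi(n+p)\,\mathbb P(\mathcal G^c)^{1/2}.$$

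*Proof.* Let $Z$ be an independent standard Gaussian vector, and let $\phi_\eta$ be the density of $\eta Z$. The equation $V_W(v)=\eta Z$ is the optimality condition of (1) with a small linear term and slightly shifted margins. Since (1) is coercive, a solution $v_\eta$ exists for small $\eta$ and stays bounded as $\eta\to0$.

Its limit points are zeros of $V_W$. At such a zero, both $r_k$ are positive. Otherwise $y^{\mathsf T}c=0$ would give $c=0$, hence $\beta=0$ and $y_i\beta_0\ge1$ for all $i$. So $r_1r_2>0$ at $v_\eta$ with probability tending to one. By Lemma 1 and the area formula,
$$\mathbb E[F(v_\eta);\,r_1r_2>0]=\int_{r_1r_2>0}F(v)\,\mathbb E\big[\phi_\eta(V_W(v))\det V_W'(v)\big]dv .$$

Since $C_k\ne0$, almost every $v$ has $e_k>0$. Fix such a $v$, drop the class index, and decompose
$$W=d\,\hat c\hat\theta^{\mathsf T}+\hat c\,g_\perp^{\mathsf T}-h_\perp\hat\theta^{\mathsf T}+\tilde W.$$
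The components $d\in\mathbb R$, $g_\perp\in\hat\theta^\perp$, $h_\perp\in\hat c^\perp$ and $\tilde W:\hat\theta^\perp\to\hat c^\perp$ are independent and standard Gaussian. For $a,b>0$ with $a-b=d$, put $g=g_\perp+a\hat\theta$ and $h=h_\perp+b\hat c$. Then
$$W-\tilde W=\hat cg^{\mathsf T}-h\hat\theta^{\mathsf T},\qquad V_W(v)=V_{g,h}(v),\qquad a=\kappa r/e,\qquad b=te/r .$$

Only the determinant depends on the $\tilde W_k$. By Lemma 2, its average over them is
$$\int_{(0,\infty)^2}e^{-x_1-x_2}\sum_jD_{jj}x^j\,dx .$$
In each class, $(a,b)\mapsto(d,x)=(a-b,ab)$ is a bijection from $(0,\infty)^2$ onto $\mathbb R\times(0,\infty)$. It gives $x=t\kappa$ and
$$\frac{e^{-d^2/2-x}}{\sqrt{2\pi}}\,\mathrm dd\,\mathrm dx=\sqrt{2\pi}\,(a+b)\,\frac{e^{-(a^2+b^2)/2}}{2\pi}\,\mathrm da\,\mathrm db .$$
Consequently
$$\mathbb E[F(v_\eta);\,r_1r_2>0]=\mathbb E\int_{\mathcal O}F\Lambda\;\phi_\eta(V_{g,h})\det V_{g,h}'\,dv .$$

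By Lemma 1, the measure $\phi_\eta(V_{g,h})\det V_{g,h}'\,dv$ has mass at most one. On $\mathcal G$, it converges to the unit mass at $\bar v$ by the inverse function theorem, and $\Lambda$ is continuous at $\bar v$. The contribution of $\mathcal G^c$ is bounded using (4) and Cauchy–Schwarz. Taking a subsequential weak limit $(W,v_0)$ of $(W,v_\eta)$ proves the claim for continuous $F$. Continuous functions determine the total variation norm, so it holds for Borel $F$. ∎

#### 2.2.3. Reduction to Eleven Scalars

We allow $U=\infty$ again, and treat $\vartheta$ as a free variable. Define
$$\nu=2s\mu+\sum_kr_kA_kg_k,\qquad\beta=R\nu,\qquad c_i=\psi\Big(\frac{1-\ell_k+e_kh_i}{\kappa_k},U\Big)\quad(i\text{ in class }k),$$
$$\Psi(\vartheta)=-\tfrac12\nu^{\mathsf T}R\nu+\Psi_0(\vartheta)+\sum_k\sum_{i\text{ in class }k}\max_{0\le c\le U}\Big\{c(1-\ell_k+e_kh_i)-\frac{\kappa_kc^2}2\Big\},$$
where $\Psi_0=\sum_k(\ell_ks+\frac12\kappa_kr_k^2-\frac12t_ke_k^2)$. Before rescaling, the derivatives of $\Psi$ in $s,r_k,t_k,\ell_k,e_k,\kappa_k$ are, in this order,
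$$\begin{gathered}\ell_1+\ell_2-2\mu^{\mathsf T}\beta,\qquad\kappa_kr_k-g_k^{\mathsf T}\theta_k,\qquad\tfrac12(\|\theta_k\|^2-e_k^2),\\ s-\mathbf 1^{\mathsf T}c_{[k]},\qquad h_{[k]}^{\mathsf T}c_{[k]}-t_ke_k,\qquad\tfrac12(r_k^2-\|c_{[k]}\|^2).\end{gathered}\tag{5}$$
A critical point of $\Psi$ thus gives a zero of $V_{g,h}$, with $\beta_0=(\ell_2-\ell_1)/2$ and $u_i=c_i+1-\ell_k+e_kh_i-\kappa_kc_i$. By Gaussian integration by parts, the critical points of $\bar\Psi=\mathbb E\Psi$ are exactly the solutions of (2).

The *configuration* induced by $\vartheta$ consists, in each class, of the sets
$$\mathcal B_k=\{i:\gamma_k<h_i<\gamma_k+w_k\},\qquad\mathcal E_k=\{i:h_i\ge\gamma_k+w_k\}.$$
Define matrices $\Phi$ and $\Theta_k$, each with eleven columns, by
$$\Phi\dot\vartheta=2\dot s\mu+\sum_k(\dot r_kA_kg_k-\dot t_kC_k\beta),\qquad\Theta_k\dot\vartheta=(\dot\ell_k-\dot e_kh_i+\dot\kappa_kc_i)_{i\in\mathcal B_k}.$$
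Along a direction $\dot\vartheta$ we have $\dot\beta=R\Phi\dot\vartheta$. Also $\dot c=-\Theta_k\dot\vartheta/\kappa_k$ on $\mathcal B_k$, and $\dot c=0$ elsewhere. Hence, away from the thresholds,
$$\nabla^2\Psi=\nabla^2\Psi_0-\Phi^{\mathsf T}R\Phi+\sum_k\kappa_k^{-1}\Theta_k^{\mathsf T}\Theta_k .\tag{6}$$

**Lemma 4.** *Suppose that at $\vartheta$ the quantities $s,\sqrt n\,r_k,t_k,e_k,\kappa_k/n,n_k/n,P_k,N_k/n$ are of order one, and that $\ell_k$, $\mu^{\mathsf T}R\mu$ and $n^{-1}\operatorname{tr}C_kR$ are bounded. Then, for every unit vector $\dot\vartheta$,*
$$\delta:=|\nabla^2\bar\Psi\,\dot\vartheta|+|\nabla\bar\Psi|\gtrsim1 .$$
*In particular, $H_*=\nabla^2\bar\Psi(\vartheta^*)$ has a bounded inverse.*

*Proof.* Assume $\delta\le1$. In this proof, norms and inner products of vectors include the expectation. Pair $\nabla^2\bar\Psi\,\dot\vartheta$ with $\dot\vartheta$, after reversing the signs of $\dot s,\dot r_k,\dot t_k$ in the latter. By (6),
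$$\|\dot\beta\|^2+\sum_kt_k(\|\dot\theta_k\|^2-\dot e_k^2)+\sum_k\kappa_k(\|\dot c_{[k]}\|^2-\dot r_k^2)=O(\delta).$$
Put $\lambda_k=\dot r_k/r_k$. The third and sixth expressions of (5), and their derivatives, give
$$\begin{aligned}\|\dot\theta_k\|^2-\dot e_k^2&=\|\dot\theta_k-(\dot e_k/e_k)\theta_k\|^2+O(\delta),\\ \|\dot c_{[k]}\|^2-\dot r_k^2&=\|\dot c_{[k]}-\lambda_kc_{[k]}\|^2+O(\delta/n).\end{aligned}$$
Therefore
$$\|\dot\beta\|^2+n\|\dot c_{[k]}-\lambda_kc_{[k]}\|^2\lesssim\delta .\tag{7}$$

Write $\approx$ for equality up to $O(\sqrt\delta)$. The fourth and fifth expressions of (5) now give
$$\dot s\approx\lambda_ks,\qquad \dot t_k/t_k+\dot e_k/e_k\approx\lambda_k .$$
On $\mathcal B_k$,
$$\kappa_k(\dot c_i-\lambda_kc_i)=-\dot\ell_k+\dot e_kh_i-(\lambda_k+\dot\kappa_k/\kappa_k)(1-\ell_k+e_kh_i).$$
Since $P_k\gtrsim1$, (7) forces both coefficients of this affine function of $h_i$ to be $\approx0$. So
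$$\dot e_k/e_k\approx\lambda_k+\dot\kappa_k/\kappa_k,\qquad\dot\ell_k\approx(\ell_k-1)\dot e_k/e_k,\qquad\dot t_k/t_k+\dot\kappa_k/\kappa_k\approx0 .$$

The second expression of (5) has mean $r_k(\kappa_k-\operatorname{tr}C_kR)$. Hence $\dot\kappa_k=-\sum_l\dot t_l\operatorname{tr}C_kRC_lR+O(n\delta)$, and
$$(t_k\operatorname{tr}C_kR)\frac{\dot t_k}{t_k}-\sum_l(t_kt_l\operatorname{tr}C_kRC_lR)\frac{\dot t_l}{t_l}=O(n\sqrt\delta).$$
The coefficients in the sum are nonnegative, and they add up to $t_k\operatorname{tr}C_kR-N_k$. Choosing $k$ with the largest $|\dot t_k/t_k|$ gives $\dot t_1\approx\dot t_2\approx0$. Then $\dot\kappa_k/\kappa_k\approx0$.

It now follows from (7) that $\|R(2\dot s\mu+\sum_k\dot r_kA_kg_k)\|^2\lesssim\delta$. The left side is at least $\sum_k\dot r_k^2N_k/t_k$, so $\lambda_k\approx0$. Then $\dot s,\dot e_k,\dot\ell_k\approx0$ as well, and $1=|\dot\vartheta|\lesssim\sqrt\delta$. ∎

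*Dependence on $h$.* Attach to any configuration the statistic
$$T=\frac1n\Big(|\mathcal B_k|,\ \sum_{\mathcal B_k}h_i,\ \sum_{\mathcal B_k}h_i^2,\ |\mathcal E_k|,\ \sum_{\mathcal E_k}h_i\Big)_{k=1,2}\in\mathbb R^d .$$
For the hard margin, the last two entries of each class are omitted. Let $T(\vartheta)$ be the statistic of the induced configuration, $\bar T(\vartheta)$ its mean, and $T^*=\bar T(\vartheta^*)$.

Each maximum in $\Psi$ equals $(1-\ell_k+e_kh_i)^2/(2\kappa_k)$ on $\mathcal B_k$. It equals $U(1-\ell_k+e_kh_i)-\kappa_kU^2/2$ on $\mathcal E_k$, and zero elsewhere. Using these formulas with a *frozen* configuration defines a smooth function $\Psi(\vartheta;T)$, affine in $T$. At $T=T(\vartheta)$, its gradient and Hessian in $\vartheta$ are (5) and (6).

Let $\mathcal V$ be a closed ball of small constant radius around $\vartheta^*$. For $\delta\le1$, let $\Omega_h(\delta)$ be the event $\sup_{\mathcal V}|T(\vartheta)-\bar T(\vartheta)|\le\delta$. The thresholds are bounded. Bernstein's inequality on a grid of thresholds of mesh $1/n$ then gives $\mathbb P(\Omega_h(\delta)^c)\le Cne^{-cn\delta^2}$.

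*Dependence on $g$.* Let $R_*=R(t^*)$, $\omega_0=R_*^{1/2}\mu$ and $\omega_k=\varepsilon R_*^{1/2}A_kg_k$. By (2), $\|\omega_0\|\lesssim1$. We have
$$R(t)=R_*^{1/2}\Big(I+\sum_k(t_k/t_k^*-1)B_k\Big)^{-1}R_*^{1/2}.\tag{8}$$
Thus $\nu^{\mathsf T}R(t)\nu$ and $\Phi^{\mathsf T}R(t')\Phi$ are power series in $(\vartheta-\vartheta^*,t'-t^*)$. Their coefficients of degree $j$ are linear combinations, of total weight at most $C^{j+1}$, of forms $\omega_a^{\mathsf T}\Pi\omega_b$ with words of length at most $j+2$.

Let $\Omega_g(\delta)$ be the event that, for every $j$, each form with a word of length $j$ is within $(j+1)\delta$ of its mean. The linear forms have variance $O(1/n)$. The quadratic forms $g^{\mathsf T}Ag$ have $\|A\|\lesssim1/n$ and $\|A\|_F^2\lesssim1/n$, since $\operatorname{tr}B_k\le n$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) bounds the probability of a deviation $x$ by $2\exp(-c\min\{x^2/\|A\|_F^2,\,x/\|A\|\})$. A union bound over words gives $\mathbb P(\Omega_g(\delta)^c)\le Ce^{-cn\delta^2}$. On $\Omega_g(\delta)$, the two power series and their derivatives are within $O(\delta)$ of their means on a fixed complex neighborhood.

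*The auxiliary solution.* Put $\mathcal G=\Omega_g(\delta_0)\cap\Omega_h(\delta_0)$ for a small constant $\delta_0$. On $\Omega_g(\delta)\cap\Omega_h(\delta)$ with $\delta\le\delta_0$, the Hessian (6) is uniformly close to $H_*$ on $\mathcal V$, and $|\nabla\Psi(\vartheta^*)|\lesssim\delta$. By Lemma 4, $\vartheta\mapsto\vartheta-H_*^{-1}\nabla\Psi(\vartheta)$ is a contraction of $\mathcal V$. So $\Psi$ has a unique critical point $\bar\vartheta\in\mathcal V$, and
$$|\bar\vartheta-\vartheta^*|+|T(\bar\vartheta)-T^*|\lesssim\delta .\tag{9}$$
Likewise, for $T$ near $T^*$, the frozen function has a unique critical point $\vartheta(T,g)\in\mathcal V$, and $\bar\vartheta=\vartheta(T(\bar\vartheta),g)$.

Almost surely, no $h_i$ equals a threshold of $\bar\vartheta$. Indeed, such an index would lie outside $\mathcal B_k$. For each fixed configuration with $T$ near $T^*$, the variables outside $\mathcal B_k$ have continuous laws given $(T,g)$.

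#### 2.2.4. The Weight

For $\varphi\in[-\pi,\pi]^2$, put $t_k'=t_ke^{\mathrm i\varphi_k}$ and $\kappa_k'=\kappa_ke^{-\mathrm i\varphi_k}$. Let $H_0'$ be $\nabla^2\Psi_0$ with $t,\kappa$ replaced by $t',\kappa'$. Keeping $\Phi$ and $\Theta_k$ unchanged, define
$$H(\varphi)=H_0'-\Phi^{\mathsf T}R(t')\Phi+\sum_k\Theta_k^{\mathsf T}\Theta_k/\kappa_k' .$$
This matrix depends on $h$ only through $T$.

**Lemma 5.** *On $\mathcal G$, the zero $\bar v$ given by $\bar\vartheta$ has an invertible Jacobian, and*
$$\Lambda(\bar v)=\frac1{2\pi}\prod_k\Big(\frac{\kappa_kr_k}{e_k}+\frac{t_ke_k}{r_k}\Big)\int_{[-\pi,\pi]^2}\frac{\det S(t')\det H(\varphi)}{\det S(t)\det H(0)}\,e^{-\mathrm i\sum_k\varphi_k|\mathcal B_k|}\,d\varphi .\tag{10}$$
*For $g\in\Omega_g(\delta_0)$, $\vartheta\in\mathcal V$ and $T$ near $T^*$, the integrand, extended by continuity, is $O(e^{-cn|\varphi|^2})$.*

*Proof.* Stack the $\Theta_k$ into $\Theta$, and consider the matrix
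$$\begin{pmatrix}S(t')&0&-\Phi\\0&\operatorname{diag}(\kappa_k'I_{\mathcal B_k})&\Theta\\-\Phi^{\mathsf T}&-\Theta^{\mathsf T}&H_0'\end{pmatrix}$$
acting on $(\dot\beta,\dot c_{\mathcal B},\dot\vartheta)$. Eliminating the first two blocks gives the determinant $\det S(t')\prod_k\kappa_k'^{|\mathcal B_k|}\det H(\varphi)$.

Now eliminate in the other order. Put $\dot\beta_0=(\dot\ell_2-\dot\ell_1)/2$, and keep the difference of the rows $\ell_2$ and $\ell_1$, which is $-y^{\mathsf T}\dot c$. The other ten rows of the last block form the triangular system
$$2\dot s=\mathbf 1^{\mathsf T}\dot c,\qquad\dot\ell_1+\dot\ell_2=2\mu^{\mathsf T}\dot\beta,\qquad e_k\dot e_k=\theta_k^{\mathsf T}A_k\dot\beta,\qquad r_k\dot r_k=c_{[k]}^{\mathsf T}\dot c_{[k]},$$
$$e_k\dot t_k=h_{[k]}^{\mathsf T}\dot c_{[k]}-t_k'\dot e_k,\qquad r_k\dot\kappa_k=g_k^{\mathsf T}A_k\dot\beta-\kappa_k'\dot r_k .$$
Its determinant is nonzero and independent of $\varphi$. Substituting its solution in the remaining rows gives exactly the matrix that defines $D(t',\kappa')$.

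The two determinants are thus proportional, with a factor independent of $\varphi$. Since $H(0)$ is close to $H_*$, we get $D(t,\kappa)\ne0$. Averaging $D(t',\kappa')$ over $\varphi$ extracts $\sum_jD_{jj}t^j\kappa^j$, which proves (10).

For the bound, $\det S(t')\det H(\varphi)/\det S(t)$ is the determinant of
$$\mathcal K=\begin{pmatrix}R^{1/2}S(t')R^{1/2}&R^{1/2}\Phi\\ \Phi^{\mathsf T}R^{1/2}&H_0'+\sum_k\Theta_k^{\mathsf T}\Theta_k/\kappa_k'\end{pmatrix},\qquad R=R(t).$$
All blocks except the first have bounded Frobenius norm. The first is $R+\sum_ke^{\mathrm i\varphi_k}t_kR^{1/2}C_kR^{1/2}$, a combination of three positive semidefinite matrices with sum $I$. Expanding its squared norm gives
$$\|\mathcal K\|_F^2\le p-2\sum_k(1-\cos\varphi_k)N_k(t)+O(1).$$
Applying $x\le e^{x-1}$ to the squared singular values gives $|\det\mathcal K|^2\le\exp(\|\mathcal K\|_F^2-p-11)$. Finally, $N_k(t)=t_k\operatorname{tr}C_kR-\sum_lt_kt_l\operatorname{tr}C_kRC_lR$ is $O(n)$-Lipschitz by (8). Hence $N_k(t)\gtrsim n$ on $\mathcal V$. ∎

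We can now apply Lemma 3. For the hard margin, we apply it with $U=1$. The point $\bar v$ has $c_i\le r_k=O(\varepsilon)$, so this cap is inactive. On $\mathcal G$, the set $\mathcal B$ is nonempty.

Since $p\le e^{\sqrt n}$, the same two properties hold for $v_0$ outside an event of probability $Ce^{-cn}$. An inactive cap makes $v_0$ a solution of the hard-margin problem. An index with $0<c_i<U$ determines $\beta_0$, and $\beta$ is always unique. The SVM solution therefore exists and is unique outside this event. For every bounded Borel $f$,
$$\mathbb Ef(\hat\ell,\hat e)=\mathbb E[f(\bar\ell,\bar e)\Lambda(\bar v)1_{\mathcal G}]+O(e^{-cn}).\tag{11}$$

#### 2.2.5. Summation over Support Vectors

The point $\bar\vartheta$ is not a smooth function of $h$. We remove this difficulty by integrating over $T$ instead.

Fix $g\in\Omega_g(\varepsilon L)$. Call a configuration *consistent* if $|T-T^*|\le\varepsilon L^2$ and the configuration is the one induced by $\vartheta(T,g)$. Let $\mathfrak m$ be counting measure on the integer coordinates of $nT$ times Lebesgue measure on the others. For deterministic $\vartheta$, let $\pi_\vartheta$ be the continuous version of the $\mathfrak m$-density of $nT(\vartheta)$ near $nT^*$.

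The class $k$ block of $nT(\vartheta)$ is a sum of $n_k$ independent copies of
$$\chi_{k,\vartheta}(h)=(1_{\mathcal B},\,h1_{\mathcal B},\,h^21_{\mathcal B},\,1_{\mathcal E},\,h1_{\mathcal E}).$$
Here $\mathcal B,\mathcal E$ stand for the two intervals of values of $h$.

**Lemma 6.** *For every bounded Borel function $F$,*
$$\mathbb E_h\sum_{\rm consistent}F(T)=\int_{|T-T^*|\le\varepsilon L^2}F(T)\,\pi_{\vartheta(T,g)}(nT)\,d\mathfrak m(nT).\tag{12}$$
*Moreover, uniformly for such $T$ and for $\vartheta\in\mathcal V$,*
$$\pi_\vartheta(nT)=(2\pi)^{-d}\int_{|\xi|\le\varepsilon L}e^{-\mathrm in\xi\cdot T}\prod_k\big(\mathbb Ee^{\mathrm i\xi_{[k]}\cdot\chi_{k,\vartheta}}\big)^{n_k}d\xi+O(n^{-\infty}).\tag{13}$$

*Proof.* Fix a configuration whose sets have sizes of order $n$. Its continuous statistics have a continuous density $\varrho(T)$ near $T^*$. Given these statistics, $h$ has an explicit law $\mathsf P_T$. It is uniform on a sphere of positive radius on each $\mathcal B_k$, Gaussian on a hyperplane on each $\mathcal E_k$, and standard Gaussian elsewhere.

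Let $\mathcal R(\vartheta)$ be the product of intervals on which $\vartheta$ induces this configuration. Its boundary is $\mathsf P_T$-null, so $\varrho(T)\mathsf P_T(\mathcal R(\vartheta))$ is jointly continuous. Summing over configurations with the given sizes yields $\pi_\vartheta(nT)$. On the other hand, the conditional probability of consistency given $T$ is $\mathsf P_T(\mathcal R(\vartheta(T,g)))$. This proves (12).

For (13), condition on the sizes and invert the Fourier transform in the continuous coordinates. By van der Corput's estimate, the characteristic function of $(h,h^2)$ given $h\in\mathcal B$ is $O(|\xi|^{-1/2})$. That of $h$ given $h\in\mathcal E$ is $O(|\xi|^{-1})$. They are raised to powers of order $n$, so frequencies beyond a large constant contribute $O(e^{-cn})$.

On the remaining frequencies, extract the sizes as Fourier coefficients over $[-\pi,\pi]$. This gives the integrand of (13) on a fixed compact set. The vector $\chi_{k,\vartheta}$ has a nondegenerate covariance. It vanishes with positive probability, so on this compact set its characteristic function has modulus one only at the origin. By compactness in $(\gamma_k,w_k)$, that modulus is at most $e^{-c|\xi_{[k]}|^2}$. Frequencies $|\xi|>\varepsilon L$ thus contribute $O(n^{-\infty})$. ∎

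On $\Omega_h(\varepsilon L)$, exactly one configuration is consistent, namely that of $\bar\vartheta$. This follows from (9) and the uniqueness of $\bar\vartheta$. In any case at most $(n+1)^4$ configurations are consistent, since each is cut out by at most four thresholds. The expression (10) is bounded, and $\Omega_g(\varepsilon L)\cap\Omega_h(\varepsilon L)$ fails with probability $O(n^{-\infty})$. Combining (10)–(13) therefore gives
$$\mathbb Ef(\hat\ell,\hat e)=\mathbb E_g\Big[1_{\Omega_g(\varepsilon L)}\int_{|z|\le L^2}\int_{|\xi|,|\varphi|\le L}\big(\mathcal Ae^{n\mathcal S}\big)(T^*+\varepsilon z,\varepsilon\xi,\varepsilon\varphi)\,d\xi\,d\varphi\,d_\varepsilon z\Big]+O(n^{-\infty}).\tag{14}$$
Here $d_\varepsilon z$ is Lebesgue measure, except in the counting coordinates, where it is a Riemann sum of mesh $\varepsilon$. With $\vartheta=\vartheta(T,g)$ and $T_{k,1}=|\mathcal B_k|/n$,
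$$\mathcal S=\sum_k\frac{n_k}n\log\mathbb Ee^{\mathrm i\xi_{[k]}\cdot\chi_{k,\vartheta}}-\mathrm i\xi\cdot T+\frac1n\log\frac{\det S(t')}{\det S(t)}-\mathrm i\sum_k\varphi_kT_{k,1},$$
$$\mathcal A=\frac{f(\ell,e)}{(2\pi)^{d+1}n}\prod_k\Big(\frac{\kappa_kr_k}{e_k}+\frac{t_ke_k}{r_k}\Big)\frac{\det H(\varphi)}{\det H(0)} .$$
When $f$ is smooth near $(\ell^*,e^*)$, both functions are smooth, with bounded derivatives of every order.

#### 2.2.6. Statistics of the SVM Hyperplane

It remains to expand (14) up to $O(n^{-J})$. Call a polynomial in $\varepsilon$ and other variables *even* if it is unchanged when all its variables, including $\varepsilon$, change sign.

*Step 1: finitely many forms.* Take $q$ large in terms of $J$. Let $\varepsilon\Xi$ be the vector of centered forms $\omega_a^{\mathsf T}\Pi\omega_b$ with words of length at most $q$. On $\Omega_g(\varepsilon L)$ we have $|\Xi|\lesssim L$.

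Replace all longer forms by their means. In (14), both $\vartheta-\vartheta^*$ and $t'-t^*$ are $O(\varepsilon L^2)$. By (8) and Lemma 4, the replacement changes $\vartheta(T,g)$, $\mathcal S$ and $\mathcal A$ by $O((\varepsilon L^2)^{q-3})$. This is negligible even after multiplication by $n$. Now $\mathcal S$ and $\mathcal A$ are deterministic smooth functions of $\varepsilon(z,\Xi,\xi,\varphi)$, and $\vartheta=\vartheta^*$ at the origin.

*Step 2: the phase.* The function $\mathcal S$ vanishes identically when $\xi=\varphi=0$. At the origin, its $\xi$-gradient is $\mathrm i(\bar T(\vartheta^*)-T^*)=0$. Its $\varphi_k$-derivative is $\mathrm i(t_k\operatorname{tr}C_kR-n_kP_k)/n$, which vanishes by (2). Its quadratic part is
$$\mathcal S_2=-\tfrac12\xi^{\mathsf T}\Sigma\xi-\tfrac12\varphi^{\mathsf T}\Gamma\varphi-\mathrm i\xi^{\mathsf T}\big((I-\mathcal N)z+\mathcal L_1\Xi\big)+\mathrm i\varphi^{\mathsf T}(\mathcal L_2z+\mathcal L_3\Xi).$$
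All these matrices are real and bounded, and $\mathcal N=\bar T'(\vartheta^*)\,\partial_T\vartheta$. The proofs of Lemmas 6 and 5 give $\Sigma\succeq cI$ and $\Gamma\succeq cI$, respectively.

The matrix $I-\mathcal N$ has a bounded inverse. To see this, let $\Psi^\circ(\vartheta;T)=\mathbb E_g\Psi(\vartheta;T)$. Taking expectations in (5) and (6) gives
$$\nabla\bar\Psi(\vartheta)=\nabla_\vartheta\Psi^\circ(\vartheta;\bar T(\vartheta)),\qquad\nabla^2\bar\Psi(\vartheta)=\nabla_\vartheta^2\Psi^\circ(\vartheta;\bar T(\vartheta)).$$
Differentiating the first identity and comparing with the second yields $(\partial_T\nabla_\vartheta\Psi^\circ)\bar T'=0$. Since $\partial_T\vartheta=-H_*^{-1}\partial_T\nabla_\vartheta\Psi^\circ$, we get $\mathcal N^2=0$. Hence $(I-\mathcal N)^{-1}=I+\mathcal N$.

*Step 3: Gaussian integration.* The domain in (14) has polylogarithmic radius and measure, and $|e^{\mathcal S_2}|\le1$. By Taylor's formula, we may replace $\mathcal Ae^{n\mathcal S}$ by $e^{\mathcal S_2}$ times an even polynomial, at a total cost $O(n^{-J})$.

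Extend the integrals in $\xi,\varphi$ to the whole space, at a cost $O(n^{-\infty})$, and evaluate them. The result is an even polynomial in $(\varepsilon,z,\Xi)$ times $e^{-\mathfrak q(z,\Xi)}$. Here $\mathfrak q$ is a real quadratic form with
$$\mathfrak q(z,\Xi)\ge c\,|(I-\mathcal N)z+\mathcal L_1\Xi|^2 .$$
Since $|\Xi|\lesssim L$, removing the restriction $|z|\le L^2$ costs $O(n^{-\infty})$. By Poisson summation, so does replacing $d_\varepsilon z$ by $dz$. Integration in $z$ leaves
$$\mathcal P(\varepsilon,\Xi)\,e^{-\Xi^{\mathsf T}\mathcal Q\,\Xi/2},$$
with $\mathcal P$ an even polynomial and $\mathcal Q\succeq0$ bounded. All moments of $\Xi$ are bounded, so the indicator of $\Omega_g(\varepsilon L)$ can be removed.

*Step 4: averaging over $g$.* The entries of $\Xi$ are centered Gaussian polynomials of degree at most two. Their joint cumulants of order $j\ge2$ equal $\varepsilon^{j-2}$ times polynomials in $1/t_k^*$, $n^{-1}\operatorname{tr}\Pi$ and $\omega_0^{\mathsf T}\Pi\omega_0$. The formula for the Gaussian integral gives
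$$\mathbb Ee^{\mathrm ix\cdot\Xi}=e^{n\mathcal C(\varepsilon x)},$$
where $\mathcal C$ is analytic and bounded on a fixed complex ball and vanishes to second order at zero. Therefore, with $x\sim\mathcal N(0,\mathcal Q)$,
$$\mathbb E\big[\mathcal P(\varepsilon,\Xi)e^{-\Xi^{\mathsf T}\mathcal Q\,\Xi/2}\big]=\mathbb E_x\big[\mathcal P(\varepsilon,-\mathrm i\partial_x)\,\mathbb E_ge^{\mathrm ix\cdot\Xi}\big].$$
The region $|x|>L$ contributes $O(n^{-\infty})$. On $|x|\le L$, Taylor's formula replaces the integrand by an even polynomial in $(\varepsilon,x)$ times $e^{-x^{\mathsf T}\operatorname{Cov}(\Xi)x/2}$. Integrating over all $x$ leaves an even polynomial in $\varepsilon$ alone, that is, a polynomial in $1/n$. We have proved
$$\mathbb Ef(\hat\ell,\hat e)=\sum_{j<J}\tilde E_j(f)\,n^{-j}+O(n^{-J}).\tag{15}$$

*Step 5: the coefficients.* By (2) and (8), every Taylor coefficient used above is a fixed smooth function of finitely many invariants. The only matrices inverted are $H_*$, $\Sigma$, $\Gamma$, the $z$-Hessian of $\mathfrak q$, and $I+\mathcal Q\operatorname{Cov}(\Xi)$. Their determinants are bounded away from zero. So the $\tilde E_j(f)$ are smooth functions of the invariants, bounded in terms of $K,J,f$.

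Moreover $\tilde E_0(f)=f(\ell^*,e^*)\tilde E_0(1)$, where $\tilde E_0(1)\gtrsim1$ is a positive Gaussian integral. For $f=1$, the left side of (15) equals one. Dividing the two expansions therefore makes the leading term exactly $f(\ell^*,e^*)$.

## 3. Main Results

### 3.1. Asymptotic Performance

Let $\mathrm{Err}_k$ be the probability, over the training set and an independent test point of class $k$, that this point is misclassified. Any convention may be used when (1) has no solution or several. Section 2 proves the following; bounded values of $n$ are absorbed in the constants.

**Theorem 1.** *Fix $J\ge1$, the type of margin (hard or soft), and a bounded Borel function $f(\ell_1,\ell_2,e_1,e_2)$ that is smooth where $e_1,e_2>0$. There are an integer $q$ and smooth functions $E_1,\dots,E_{J-1}$ of the invariants of order $q$ with the following property.*

*Let the means and covariances be arbitrary, let $p\le e^{\sqrt n}$, and let (2) have a $K$-regular solution $\vartheta^*$. Then the SVM has a unique solution with probability at least $1-Ce^{-cn}$, each $|E_j|\le C$, and*
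$$\Big|\mathbb Ef(\hat\ell,\hat e)-f(\ell^*,e^*)-\sum_{j=1}^{J-1}\frac{E_j}{n^j}\Big|\le\frac C{n^J}.$$
*The constants $C,c>0$ depend only on $K,J,f$. In particular, for $f=Q(\ell_k/e_k)$,*
$$\mathrm{Err}_k=Q(\zeta_k)+\sum_{j=1}^{J-1}\frac{E_j}{n^j}+O(n^{-J}),\qquad\zeta_k=\gamma_k^*+\frac1{e_k^*}.$$

Now consider the spiked model
$$C_k=C_k^0\oplus\sigma_k^2I_{p-d_0},\qquad\mu=(\mu^0,0),$$
with $d_0$, $C_k^0\succeq0$, $\mu^0$, $\sigma_k>0$ and $\tau$ fixed. The model of (MC) is the case where $\sigma_1=\sigma_2=\sigma$ and the blocks $C_k^0\succeq\sigma^2I$ commute. Put $\alpha=(\alpha_1,\alpha_2)=(n_1/p,n_2/p)$ and $\rho_0=(1+t_1\sigma_1^2+t_2\sigma_2^2)^{-1}$. The *limit system* is (2) with the substitutions
$$\operatorname{tr}C_kR\to p\sigma_k^2\rho_0,\qquad\operatorname{tr}C_kRC_lR\to p\sigma_k^2\sigma_l^2\rho_0^2 .$$
In the rescaled coordinates, it depends on $n_1,n_2,p$ only through $\alpha$.

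**Corollary 1.** *Suppose the limit system has a solution at $\alpha^0\in(0,\infty)^2$. This solution extends smoothly to a neighborhood of $\alpha^0$. On that neighborhood there are smooth functions $b_{k,1},b_{k,2},\dots$, independent of $p$, such that for every $J$, uniformly in $\alpha$,*
$$\mathrm{Err}_k=Q(\zeta_k(\alpha))+\sum_{j=1}^{J-1}\frac{b_{k,j}(\alpha)}{p^j}+O(p^{-J}).$$

*Proof.* The function $\bar\Psi$ is smooth in $(\vartheta,\alpha,1/p)$, including at $1/p=0$, where its critical points solve the limit system. At the given solution, $N_k/p\to t_k\sigma_k^2\rho_0^2>0$. So Lemma 4 applies for large $p$, while $\nabla\bar\Psi\to0$. The limiting Hessian is therefore invertible.

The implicit function theorem gives a solution of (2) that is smooth in $(\alpha,1/p)$ and $K$-regular for a fixed $K$. Its invariants are also smooth in $(\alpha,1/p)$. Apply Theorem 1 and expand each term in $1/p$. ∎

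The same proof gives local uniformity in $\mu^0,C_k^0,\sigma_k$ and $\tau$.

In the model of (MC), put $R_{[k]}=\alpha_kP_k$. The limit system gives
$$R_{[k]}=t_k\sigma^2\rho_0,\qquad\rho_0=1-R_{[1]}-R_{[2]},\qquad s=\frac{\alpha_ke_kF_k}{\sigma^2\rho_0}.$$
On their spike $d$, the matrix $R$ has eigenvalue $\rho_0/(1+l_{[1]d}^2R_{[1]}+l_{[2]d}^2R_{[2]})$. Substituting in (2) yields their equations (24)–(32), with $b_u=U\kappa_k$, after two misprints are corrected:

- the left sides of their (24) and (28) need a factor $\rho=\|\mu\|/\sigma$, as their (18) confirms;
- the last argument in their (44) should be $\gamma_q+b_u/e_{[q]}$.

Conversely, a solution of their equations with $e_{[k]}>0$ and $R_{[1]}+R_{[2]}<1$ solves the limit system. The second inequality corresponds to their standing condition that fewer than $p$ points lie on the margin. Their Theorem 1 is thus the first term of Corollary 1.

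### 3.2. The Value of One Observation

One more training point changes the error by about $1/p$. A limit theorem cannot identify this change, even with an $O(1/p)$ remainder. Corollary 1 with $J=2$ does, because $b_{k,1}$ is smooth.

**Corollary 2.** *Under the conditions of Corollary 1,*
$$\mathrm{Err}_k(n_1+1,n_2)-\mathrm{Err}_k(n_1,n_2)=\frac1p\,\frac{\partial Q(\zeta_k)}{\partial\alpha_1}+O(p^{-2}),$$
*and similarly for class 2.*

Whenever the derivative is nonzero, its sign decides, for all large $p$, whether a single extra observation helps or hurts. The leave-one-out estimate of $\mathrm{Err}_1$ has mean $\mathrm{Err}_1(n_1-1,n_2)$. Its bias is therefore $-p^{-1}\partial_{\alpha_1}Q(\zeta_1)+O(p^{-2})$.

### 3.3. Insights and Remarks

#### 3.3.1. Sharpness of the Order 1/n

Compare $C_1=C_2=I$ with $C_1=C_2=I-vv^{\mathsf T}$, where $v$ is a unit vector orthogonal to $\mu$. Both models have the same limit system, and the second is the first in dimension $p-1$. By Corollary 1, their coefficients $b_{k,1}$ differ by $\sum_l\alpha_l\,\partial_{\alpha_l}Q(\zeta_k)$.

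This difference is not always zero. Take the hard margin, $\alpha_1=\alpha_2=a/2$ and $\|\mu\|=1$. The limit system becomes
$$a^2F(\gamma)^2+aG(\gamma)=1,\qquad\zeta=aF(\gamma),\qquad1/e=\zeta-\gamma .$$
For small $a$, the unique root $\gamma$ is negative and $aQ(\gamma)<1$, so it gives a valid solution. Since $0<\zeta\le\sqrt a$, the function $\zeta(a)$ is not constant. Hence the order $1/n$ cannot be improved in Corollary 1.

#### 3.3.2. A Single Training Set

Apply Theorem 1 with $J=1$ to $Q(\ell_k/e_k)$ and to its square. This gives
$$\mathbb E\big(Q(\hat\ell_k/\hat e_k)-Q(\zeta_k)\big)^2\le C/n .$$
The error conditional on the training set is thus within $O(n^{-1/2})$ of the prediction, with no logarithmic loss.

#### 3.3.3. Beyond Proportional Dimensions

**Proposition 1.** *Let $n_1=n_2$ and $C_1=C_2=C$, where $C$ has eigenvalues $j^{-b}$, $1\le j\le p$, with $b>1$. Suppose $\mu^{\mathsf T}C^{-1}\mu\le M$. For large $n$ and every $p\ge2n$, the hard-margin system (2) has a $K$-regular solution, with $K$ depending only on $b$ and $M$.*

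*Proof.* Seek a symmetric solution with $t_1=t_2=t/2$. Put $d_j=\operatorname{tr}(tCR)^j$ and $m_j=\mu^{\mathsf T}C^{-1}(tCR)^j\mu\le M$. With $Q,F,G$ evaluated at $\gamma$, the system (2) reduces to
$$d_1=nQ,\qquad\Big(\frac FQ\Big)^2m_2+\frac GQ\,\frac{d_2}{d_1}=1,\qquad\frac1e=\frac FQ\,m_1-\gamma .$$
The first equation defines $t$ continuously in $\gamma$. Since $d_1\le p/2$, we have $t\le p^b$. For bounded $\gamma$ and large $n$, also $t\ge1$. In this range $d_1$, $d_2$ and $d_1-d_2$ are all of order $t^{1/b}$, with constants depending only on $b$.

Now $G/Q\to\infty$ as $\gamma\to-\infty$, while $F/Q$ and $G/Q$ tend to zero as $\gamma\to+\infty$. The second equation therefore has a root in an interval depending only on $b$ and $M$. Using $G=Q-\gamma F$, the third equation becomes
$$\frac F{Qe}=\Big(\frac FQ\Big)^2(m_1-m_2)+\frac GQ\Big(1-\frac{d_2}{d_1}\Big).$$
So $e$ is positive and of order one. Finally, $N_k=(d_1-d_2)/2$ is of order $n$. ∎

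Theorem 1 thus holds for these data uniformly over $2n\le p\le e^{\sqrt n}$, although $C$ has condition number $p^b$.

## 4. Conclusion

For Gaussian mixtures, the limiting error of the SVM is the first term of a complete expansion in $1/n$, despite the non-smooth loss and the hard constraints. The reason is that the solution is smooth once the support vectors are fixed, and the sum over their possible sets can be carried out exactly.

The result requires a regular solution of (2), so it does not cover the separability threshold itself. The behavior at that threshold, and the dependence of the coefficients on higher cumulants of non-Gaussian data, are left open.

## References

Akhtiamov, D., Bosch, D., Ghane, R., Varma, K. N., and Hassibi, B. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356, 2024.

Asgari, K., Montanari, A., and Saeed, B. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

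Bhattacharya, R. N. and Ranga Rao, R. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

Cheng, C. and Montanari, A. Dimension free ridge regression. *Annals of Statistics*, 2024.

Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*. Springer, 1988.

Huang, H. Asymptotic behavior of support vector machine for spiked population model. *Journal of Machine Learning Research*, 18(45):1–21, 2017.

Kammoun, A. and Alouini, M.-S. On the precise error analysis of support vector machines. *IEEE Open Journal of Signal Processing*, 2021. arXiv:2003.12972.

Louart, C. A central limit theorem for regularized M-estimators. arXiv:2608.15034, 2026.

Loureiro, B., Sicuro, G., Gerbelot, C., Pacco, A., Krzakala, F., and Zdeborová, L. Learning Gaussian mixtures with generalised linear models: Precise asymptotics in high-dimensions. arXiv:2106.03791, 2021.

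Mai, X. and Couillet, R. Statistical analysis and improvement of large dimensional SVM. Manuscript.

Okamoto, M. An asymptotic expansion for the distribution of the linear discriminant function. *Annals of Mathematical Statistics*, 34:1286–1301, 1963.

Panahi, A. A Gaussian comparison theorem for training dynamics in machine learning. arXiv:2603.09310, 2026.

Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

Thrampoulidis, C., Oymak, S., and Hassibi, B. Regularized linear regression: A precise analysis of the estimation error. In *Conference on Learning Theory*, 2015.

Yaakoubi, C., Louart, C., Tiomoko, M., and Liao, Z. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.

Zhang, T., Louart, C., Tiomoko, M., and Liao, Z. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.
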